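# Sharp rejection constants for log-concave densities with $k$ known moments

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how closely the first $k$ moments confine a univariate log-concave density as $k\to\infty$. In the worst case, the smallest hat valid for all log-concave densities with the given moments has area $1+(\pi^4/12+o(1))/\log^2k$, the largest squeeze has area $1-(\pi^4/24+o(1))/\log^2k$, and the $L_1$ diameter of the class is $(\pi^4/16+o(1))/\log^2 k$. Under a smoothness and curvature condition, we also find the exact asymptotics for individual densities with two exponential tails, and for symmetric densities whose logarithm is asymptotic to $-c|x|^\alpha$, $\alpha>1$. For the normal moments, the three errors are asymptotic to $\pi^2/(6k)$, $\pi^2/(12k)$ and $\pi^2/(8k)$. These results apply to an exact generator that never evaluates the density and reads stochastically the fewest moments possible. Computation with moments already known is not counted in the cost.

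**KEYWORDS** Log-concavity; Moment problem; Random variate generation; Rejection method; Squeeze method

**MATHEMATICS SUBJECT CLASSIFICATION** Primary 65C10; Secondary 44A60, 41A44, 60E15

## 1. Introduction

Devroye (1984) showed that a log-concave density $f$ with mode $m$ and maximum $M$ satisfies

$$f(x)\le M\min\left(1,e^{1-|x-m|M}\right),\tag{1}$$

which yields a generator with rejection constant 4. Devroye (2025) replaced the mode by moments. His rejection constant is about 16 when the mean is known, and $9.95$ when the variance is known as well. In several of his examples, such as the polynomially tilted secant laws, the mode is inaccessible but every moment is explicit. This suggests a question. What is the rejection constant when $k$ moments are known?

For $k\ge2$, let $\mathcal C_k(f)$ be the class of log-concave densities whose moments of orders $1,\dots,k$ are those of $f$. The best hat and the best squeeze are

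$$\overline f_k(x)=\sup_{g\in\mathcal C_k(f)}g(x),\qquad \underline f_k(x)=\inf_{g\in\mathcal C_k(f)}g(x).$$

We study

$$h_k=\int\overline f_k-1,\qquad s_k=1-\int\underline f_k,\qquad d_k=\sup_{g_1,g_2\in\mathcal C_k(f)}\int|g_1-g_2|.$$

Call $f=e^{-V}$ *regular* if $V\in C^2(\mathbb R)$, $V''>0$, and $e^{-\varepsilon|x|}/V''(x)$ is bounded for every $\varepsilon>0$. Write $I(f)=\int f\,V'^2$ for the Fisher information. Our main results are listed in Table 1.

**Table 1.** Common asymptotic value of $12h_k$, $24s_k$ and $16d_k$.

| Density | Asymptotic value | Result |
|---|---|---|
| Regular, with $V'(-\infty)=-a$ and $V'(\infty)=b$ finite | $\dfrac{4\pi^4I(f)}{(a+b)^2\log^2k}$ | Theorem 1 |
| Supremum over all log-concave densities | $\dfrac{\pi^4}{\log^2k}$ | Theorem 2 |
| Regular and even, with $V(x)\sim cx^\alpha$, $\alpha>1$ | $C_{\alpha,c}\,I(f)\,k^{-2+2/\alpha}$, with $C_{\alpha,c}$ explicit | Theorem 3 |
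| Normal | $2\pi^2/k$ | Example 1 |

The mechanism is the same in all cases. The moments fix the characteristic function up to a frequency $2\pi/T$ and leave room for ripples of wavelength $T$. Log-concavity limits their height to order $T^2$. The extreme ripple is the periodic second Bernoulli polynomial, which accounts for the numbers 12, 24 and 16.

Earlier sharp results for log-concave laws concern a fixed number of moments. For two moments, see the tail inequalities of Grechuk and Zabarankin (2026). Envelopes for that class are also used in density estimation (Feng et al. 2021). Fradelizi and Guédon (2006) and Eskenazis, Nayar, and Tkocz (2018) show that extremal densities under moment constraints are piecewise log-affine. Without a shape constraint, the Chebyshev–Markov–Stieltjes inequalities bound the distribution function (Akhiezer 1965) but not the density. Meckes and Meckes (2014) compare weak distances with total variation for log-concave laws. Generation from moments was considered by Devroye (1989). We know of no earlier rate in $k$ for $h_k$ or $s_k$, and of no sharp asymptotic constant for any of the three quantities.

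Several of our tools are borrowed. The scale $1/\log k$ for exponential weights appears in Freud, Giroux, and Rahman (1978), and Bizeul and Klartag (2025) study it by mapping a strip onto a disk, as we do. Bounding a function with a spectral gap by one-sided information on a derivative goes back to Hörmander (1954). The kernels in Sec. 4 are classical extremal functions (Vaaler 1985; Littmann 2006), and the potential in Sec. 7 comes from the theory of Freud weights (Saff and Totik 1997).

Section 2 fixes the notation. Sections 3 and 4 contain the general upper bounds, and Sec. 5 the general lower bound. Section 6 treats exponential tails and the worst case, and Sec. 7 lighter tails. The generators are in Sec. 8 and the examples in Sec. 9.

## 2. Some properties of standardized log-concave densities

We take a log-concave density $g$ to equal $e^{-W}$ on an open interval, with $W$ convex, and to vanish elsewhere. Then $\overline f_k$ is lower semicontinuous and $\underline f_k$ is log-concave, so both are measurable. We write $W'$ for the right derivative and $\hat g(t)=\int e^{itx}g(x)\,dx$. Put

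$$\Lambda_k=\max(12h_k,24s_k,16d_k),\qquad\lambda_k=\min(12h_k,24s_k,16d_k).$$

These quantities and the entries of Table 1 are invariant under affine changes of variable. We may therefore assume that $f$ is *standard*, meaning log-concave with mean 0 and variance 1.

A standard $g$ has $1/\sqrt{12}\le M\le1$ and $g(0)\ge1/(e\sqrt3)$ (Bobkov and Ledoux 2019, Proposition B.2), and $|m|\le\sqrt3$ (Johnson and Rogers 1951). By (1),

$$g(x)\le\min\left(1,e^{3/2-|x|/\sqrt{12}}\right).\tag{2}$$

Comparing $W(x)$ with $W(0)$ gives an absolute constant $x_0$ such that, on the support, $W'\ge1/4$ for $x\ge x_0$ and $W'\le-1/4$ for $x\le -x_0$.

By (2), every sequence of standard densities has a weakly convergent subsequence. If standard densities $g_k=e^{-W_k}$ converge weakly, the limit has a standard density $g=e^{-W}$, and $g_k(x)\to g(x)$ except possibly at the endpoints of the support of $g$. Moreover, $W_k'(x)\to W'(x)$ at interior points where $W$ is differentiable (Cule and Samworth 2010, Proposition 2; Rockafellar 1970, Theorems 10.8 and 24.5).

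Throughout, $k$ is large and

$$\ell=\log k,\qquad A=\ell^2,\qquad n=\lfloor k/2\rfloor .$$

The indicator of $[-A,A]$ is $\mathbf 1_A$. A quantity is *negligible* if it is $O(k^{-r})$ for every $r$, uniformly in all variables that have not been fixed. For example, the integral of the bound (2) outside $[-A,A]$ is negligible.

For standard $g=e^{-W}$, set $b_g=W'(A)$ and $a_g=-W'(-A)$, with the value $\infty$ if the point is outside the support. Both are at least $1/4$. When both are finite, let $W^\circ$ equal $W$ on $[-A,A]$ and continue it linearly with slopes $-a_g$ and $b_g$. Put $g^\circ=e^{-W^\circ}$. Then $g\le g^\circ\le Ce^{-|x|/4}$, and $\int(g^\circ-g)$ is negligible. In the sense of distributions,

$$(g^\circ)''=q_g-\nu_g,\qquad\text{where } q_g=g^\circ\,(W^{\circ\prime})^2,\quad \nu_g=g^\circ\,dW^{\circ\prime}\ge0 .\tag{3}$$

The measure $\nu_g$ has mass $\int q_g$. Finally, define

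$$S_k=\sup_{g\in\mathcal C_k(f)}(a_g+b_g),\qquad J_k=\int q_f,\qquad D_k(x)=\sup_{g\in\mathcal C_k(f)}|q_g(x)-q_f(x)|,$$

the last two only when $S_k<\infty$. The function $D_k$ is measurable because each $q_g$ is right-continuous. Under the density proportional to $f^\circ$, the slope $V^{\circ\prime}$ has mean zero and lies in an interval of length at most $S_k$. Hence

$$J_k\le(1+o(1))\,S_k^2/4.\tag{4}$$

## 3. From moments to characteristic functions

The first lemma shows that polynomial approximation with respect to one member of the class controls every member.

**Lemma 1.** *Let $f$ be standard and $g_0\in\mathcal C_k(f)$. Suppose that a complex polynomial $Q$ of degree at most $n$ satisfies*
$$\int|e^{itx/2}-Q(x)|^2\,(g_0+\mathbf 1_A)\,dx\le\varepsilon^2\le1.$$
*Then $|\hat g_1(t)-\hat g_2(t)|\le16\varepsilon+4\tau$ for all $g_1,g_2\in\mathcal C_k(f)$, where $\tau$ is negligible.*

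*Proof.* Let $\tau$ be the integral of the bound (2) outside $[-A,A]$, and let $g\in\mathcal C_k(f)$. Since $|Q|^2$ has degree at most $k$,
$$\int|Q|^2g=\int|Q|^2g_0\le(1+\varepsilon)^2.$$
Since $g\le1$, the triangle inequality in $L_2(g\mathbf 1_A)$ gives $\int|Q|^2g\mathbf 1_A\ge1-\tau-2\varepsilon$. Thus $\int_{|x|>A}|Q|^2g\le5\varepsilon+\tau$. By the Cauchy–Schwarz inequality,
$$\int|e^{itx}-Q^2|\,g\mathbf 1_A\le\varepsilon(2+\varepsilon)\le3\varepsilon.$$
It follows that $|\hat g(t)-\int Q^2g|\le8\varepsilon+2\tau$. The integral $\int Q^2g$ is the same for all $g$ in the class. ∎

## 4. From characteristic functions to hats and squeezes

Let $\beta$ be the function of period one given by
$$\beta(y)=\frac{y^2-y+1/6}{2}=\sum_{j\ge1}\frac{\cos2\pi jy}{2\pi^2j^2},\qquad0\le y\le1.$$
It satisfies
$$\beta(0)=\frac1{12},\qquad\beta(1/2)=-\frac1{24},\qquad\int_0^1|\beta(y)-\beta(y-1/2)|\,dy=\frac1{16}.\tag{5}$$
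The next lemma is known. We include its short proof.

**Lemma 2.** *There are continuous integrable functions $K_1\ge0$, $K_2\le0$ and $K_3$, vanishing at infinity, with $\hat K_j(t)=-1/t^2$ for $|t|\ge2\pi$, and*
$$\int|K_1|=\frac1{12},\qquad\int|K_2|=\frac1{24},\qquad\int|K_3|=\frac1{32}.$$

*Proof.* Put $K_j(x)=\kappa_j(|x|)$, where
$$\begin{aligned}
\kappa_1(z)&=\frac{\sin^2\pi z}{\pi^2}\Big(\frac1{2z}+z\sum_{r\ge1}\frac1{(z+r)^2}-1\Big),\\
\kappa_2(z)&=\frac{\cos^2\pi z}{\pi^2}\Big(z\sum_{r\ge0}\frac1{(z+r+1/2)^2}-1\Big),\\
\kappa_3(z)&=\frac{\cos2\pi z}{2\pi}\Big(z\sum_{r\ge0}\frac{(-1)^r}{z+(2r+1)/4}-\frac12\Big).
\end{aligned}$$
For $z>0$, the first two brackets are $z$ times the errors of the trapezoidal and midpoint rules for $\int_0^\infty(z+y)^{-2}dy$. The third equals $\frac z2\int_0^\infty e^{-zy}(\operatorname{sech}(y/4)-1)\,dy$. So the brackets have signs $+,-,-$, and all are $O(z^{-2})$ as $z\to\infty$.

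Each $\kappa_j$ is entire. The partial fraction expansions of $\csc^2$, $\sec^2$ and $\sec$ give $\kappa_j(z)-\kappa_j(-z)=z$, so $z/2-\kappa_j(z)$ is even. This function is $O((1+|z|)e^{2\pi|\operatorname{Im}z|})$ in the right half plane, hence everywhere. On the real line it equals $|x|/2-K_j(x)$. By the Paley–Wiener–Schwartz theorem, its Fourier transform is supported in $[-2\pi,2\pi]$. Away from the origin, the transform of $|x|/2$ is $-1/t^2$. This proves the formula for $\hat K_j$.

Poisson summation now gives $\sum_{r\in\mathbb Z}K_j(y+r)=\int K_j-\beta(y)$. The left side vanishes at $y=0$ for $K_1$ and at $y=1/2$ for $K_2$, which gives the first two integrals. Since $K_3$ has the sign of $-\cos2\pi x$,
$$\int|K_3|=\int_0^1\beta(y)\operatorname{sign}(\cos2\pi y)\,dy=\frac1{32}.\qquad∎$$

**Lemma 3.** *Let $f$ be standard, possibly depending on $k$, with $S_k<\infty$. Let $1\le\omega\le k$. If the characteristic functions of the members of $\mathcal C_k(f)$ differ by a negligible amount on $[-\omega,\omega]$, then*
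$$\Lambda_k\le\Big(\frac{2\pi}\omega\Big)^2\Big(J_k+2\int D_k\Big)+\text{a negligible term}.$$

*Proof.* Put $T=2\pi/\omega$ and $K_{j,T}(x)=TK_j(x/T)$. For $g_1,g_2$ in the class, let $\Delta=g_1^\circ-g_2^\circ$. The Fourier transform of $\Delta-K_{j,T}*\Delta''$ is
$$\hat\Delta(t)\left(1+t^2T^2\hat K_j(Tt)\right).$$
It vanishes for $|t|\ge\omega$ and is negligible for $|t|\le\omega$. By Fourier inversion and (3), uniformly on $[-A,A]$,
$$g_1-g_2=K_{j,T}*(q_{g_1}-q_{g_2}+\nu_{g_2}-\nu_{g_1})+\text{a negligible term}.\tag{6}$$
Take $g_2=f$. The term in $\nu_{g_1}$ is nonpositive for $j=1$ and nonnegative for $j=2$. Thus, on $[-A,A]$ and up to negligible terms,
$$\overline f_k-f\le K_{1,T}*(\nu_f+D_k),\qquad f-\underline f_k\le|K_{2,T}|*(\nu_f+D_k).$$
Integrate these bounds, using (2) outside $[-A,A]$, to obtain the claims for $h_k$ and $s_k$. For $d_k$, use (6) with $j=3$. The measure there has total variation at most $2J_k+4\int D_k$, and $\int|K_{3,T}|=T^2/32$. ∎

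**Lemma 4.** *Let $f=f_k$ be standard densities that converge weakly, with $S_k<\infty$. Then $\int D_k=o(S_k^2)$. If in addition $|W^{\circ\prime}(x)|\le C(1+|x|^\alpha)$ for all $e^{-W}\in\mathcal C_k(f_k)$, with $C$ and $\alpha$ fixed, then $\int D_k\to0$.*

*Proof.* Let $f_\infty$ be the limit. By (2), the moments of $f_k$ converge to those of $f_\infty$, and these determine $f_\infty$. So every sequence $g_k\in\mathcal C_k(f_k)$ converges weakly to $f_\infty$.

By the convergence facts in Sec. 2, $D_k(x)\to0$ at almost every point of the support of $f_\infty$. Outside the closure of the support, $\sup_g g(x)\to0$. Since $q_g\le S_k^2g^\circ\le CS_k^2e^{-|x|/4}$ and $S_k\ge1/2$, the first claim follows by dominated convergence. The second follows in the same way, with the dominating function $C(1+|x|^{2\alpha})e^{-|x|/4}$. ∎

## 5. Log-concave densities with prescribed moments

For lower bounds, we add a ripple to $f$ and then restore the moments by a much smaller correction. Given a real function $\psi\in C_c^\infty(\mathbb R)$ and a finite real sum $P(y)=\sum_{j\ge1}c_j\cos2\pi jy$, the ripple is
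$$p(x)=T^2\psi(x)P(x/T-\theta),\qquad\theta\in\mathbb R.$$
Call a sequence $T=T_k\to0$ *admissible* for $f$ if the following holds for each fixed $\psi$ and $P$. There are $\varepsilon>0$ and real $C^2$ functions $\xi=\xi_{k,\theta}$, with the same moments of orders $0,\dots,k$ as $p$, such that
$$|\xi(x)|+|\xi'(x)|+|\xi''(x)|\le o(T^2)\,f(x)e^{-\varepsilon|x|}\tag{7}$$
uniformly in $x$ and $\theta$.

**Lemma 5.** *Let $f=e^{-V}$ be regular, with $V'$ of at most polynomial growth. If $T$ is admissible, then $\liminf\lambda_k/T^2\ge I(f)$.*

*Proof.* Choose $0\le\psi\le fV''$ and $\rho\in(0,1)$. Let $P$ be $1-\rho$ times a Fejér mean of $\beta$. Since $\beta''$ is 1 minus unit masses at the integers, $P''\le1-\rho$.

Put $v=(p-\xi)/f$ and $g_\theta=f(1+v)$. Then $v\to0$ uniformly. Also,
$$(p/f)''=(\psi/f)\,P''(x/T-\theta)+O(T)\mathbf 1_{\operatorname{supp}\psi}\le(1-\rho+o(1))V''.$$
By (7) and regularity,
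$$|(\xi/f)''|=\frac{|\xi''+2V'\xi'+(V'^2+V'')\xi|}{f}=o(1)V''.$$
For large $k$, uniformly in $\theta$, we therefore have $g_\theta>0$ and
$$(-\log g_\theta)''\ge V''-\frac{v''}{1+v}\ge0.$$
Thus $g_\theta\in\mathcal C_k(f)$.

At a given point $x$, take $\theta=x/T$ and $\theta=x/T-1/2$ to get
$$\overline f_k-f\ge T^2P(0)\psi-o(T^2)f,\qquad f-\underline f_k\ge-T^2P(1/2)\psi-o(T^2)f.$$
Furthermore,
$$T^{-2}\int|g_0-g_{1/2}|\to\int\psi\cdot\int_0^1|P(y)-P(y-1/2)|\,dy.$$
Integrate the first two bounds and let $k\to\infty$. Then let $P\to\beta$ uniformly and $\int\psi\to\int fV''$. Integration by parts gives $\int fV''=I(f)$, and (5) completes the proof. ∎

## 6. When the tails are exponential, and the worst case

For $a',b'>0$, put $L=a'+b'$ and $\varphi=\pi a'/L$. The function
$$B(z)=\frac{e^{i\pi z/L}-1}{e^{i\pi z/L}-e^{-2i\varphi}}$$
maps the strip $-a'<\operatorname{Re}z<b'$ conformally onto the unit disk, with $B(0)=0$. It is analytic on the closed strip. Direct computation gives
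$$|B(it)|^2\le1-e^{-\pi|t|/L}\sin^2\varphi\qquad(t\in\mathbb R),\tag{8}$$
$$|1-B(z)|\le\frac2{e^{-\pi\operatorname{Im}z/L}-1}\qquad(\operatorname{Im}z<0).\tag{9}$$

**Lemma 6.** *Fix $\eta\in(0,1)$, and let $f$ be standard. Suppose that some $g_0\in\mathcal C_k(f)$ has $a_{g_0}\ge a\ge1/4$ and $b_{g_0}\ge b\ge1/4$, where $S=a+b\le\ell^8$. Then the characteristic functions of the members of $\mathcal C_k(f)$ differ by a negligible amount for $|t|\le(1-\eta)S\ell/\pi$.*

*Proof.* Let $w$ equal 1 on $[-A,A]$, $e^{-b(x-A)}$ to the right, and $e^{a(x+A)}$ to the left. Then $g_0+\mathbf 1_A\le2w$. Let $r$ be the residual when $e^{itx/2}$ is projected in $L_2(w)$ onto the polynomials of degree at most $n$. By Lemma 1, it suffices to show that the norm $\|r\|$ in $L_2(w)$ is negligible.

Take $a'=(1-\eta/2)a/2$ and $b'=(1-\eta/2)b/2$. On the corresponding strip,
$$F(z)=\int e^{zx}\,\overline{r(x)}\,w(x)\,dx$$
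is analytic, and the Cauchy–Schwarz inequality gives $|F|\le C_\eta\sqrt A\,e^{SA/2}\|r\|$. Moreover, $F$ has a zero of order at least $n+1$ at the origin, and $F(it/2)=\|r\|^2$. By the Schwarz lemma,
$$\|r\|\le C_\eta\sqrt A\,e^{SA/2}\,|B(it/2)|^{n+1}.$$
Here $\sin\varphi\ge1/(2S)$ and $\pi|t|/(2L)\le(1-\eta/2)\ell$. So (8) gives
$$|B(it/2)|^{n+1}\le\exp\left(-k^{\eta/2}/(16S^2)\right).$$
Since $S$ and $A$ are bounded by powers of $\log k$, the claim follows. ∎

**Lemma 7.** *Fix $\eta\in(0,1)$, and let $f=f_k$ be standard densities that converge weakly.*

*(i) Along the indices with $S_k\le\ell^8$, we have $\ell^2\Lambda_k\le4\pi^4(1-\eta)^{-4}J_k/S_k^2+o(1)$.*

*(ii) Along the indices with $S_k>\ell^8$, we have $\Lambda_k=O(\ell^{-3})$.*

*Proof.* For (i), choose $g_0$ with $a_{g_0}+b_{g_0}\ge(1-\eta)S_k$. By Lemma 6, Lemma 3 applies with $\omega=(1-\eta)^2S_k\ell/\pi$. Lemma 4 disposes of the term $\int D_k$.

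For (ii), apply Lemma 6 with $a+b=\ell^8$. For $g\in\mathcal C_k(f)$, the difference $|\hat g-\hat f|$ is at most a negligible $\varepsilon$ on $[-\ell^8,\ell^8]$. It is also at most $t^2$, hence at most $\sqrt\varepsilon\,|t|$. Esseen's inequality (Feller 1971, Sec. XVI.3) bounds the distance between the distribution functions by
$$\frac1\pi\int_{-\ell^8}^{\ell^8}\frac{|\hat g(t)-\hat f(t)|}{|t|}\,dt+\frac{24\sup f}{\pi\ell^8}=O(\ell^{-8}).$$
Put $\delta=\ell^{-3}$. The averages of $g$ over $[x-\delta,x]$ and $[x,x+\delta]$ are then within $O(\ell^{-5})$ of those of $f$.

By unimodality, $g(x)$ is at least the smaller of these two averages. For an upper bound, note that by (2) the set $\{g\ge c_0\}$ has length at least $1/2$ for an absolute constant $c_0\in(0,1)$. It therefore contains a point $y$ with $|y-x|\ge1/5$. By log-concavity, $g\ge c_0^{5\delta}g(x)$ on the interval of length $\delta$ leading from $x$ toward $y$. Hence
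$$\inf_{|y-x|\le\delta}f(y)-O(\ell^{-5})\le g(x)\le c_0^{-5\delta}\Big(\sup_{|y-x|\le\delta}f(y)+O(\ell^{-5})\Big).$$
As $f$ is unimodal and $f\le1$, the infimum and supremum have integrals within $2\delta$ of 1. Integrating over $[-A,A]$ and using (2) elsewhere gives $\int(\overline f_k-\underline f_k)=O(\ell^{-3})$. This integral bounds each of $h_k$, $s_k$ and $d_k$. ∎

**Theorem 1.** *Let $f=e^{-V}$ be regular, with finite limits $V'(-\infty)=-a$ and $V'(\infty)=b$. Then*
$$12h_k\sim24s_k\sim16d_k\sim\frac{4\pi^4I(f)}{(a+b)^2\log^2k}.$$

*Proof.* We have $S_k\ge a_f+b_f\to a+b$, and $\int q_f\to I(f)$ by dominated convergence. The upper bound follows from Lemma 7 on letting $\eta\downarrow0$.

For the lower bound, take $a'=(1+\eta)a$ and $b'=(1+\eta)b$ in the definition of $B$, and put
$$\omega=(1+\eta)^2L\ell/\pi=(1+\eta)^3(a+b)\ell/\pi.$$
By Lemma 5, it suffices to show that $T=2\pi/\omega$ is admissible.

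The ripple $p$ is the real part of $p_+(x)=T^2\psi(x)\sum_{j\ge1}c_je^{ij(\omega x-2\pi\theta)}$. Set
$$\Phi(z)=\int e^{zx}p_+(x)\,dx,\qquad E(z)=\Phi(z)\left(1-B(z)^{k+1}\right).$$
Because $\psi\in C_c^\infty$, for every $r$ we have on the closed strip
$$|\Phi(z)|\le C_rT^2\sum_j|c_j|\,(1+|\operatorname{Im}z+j\omega|)^{-r}.$$
We claim that, uniformly in $\theta$ and in $-a'\le\sigma\le b'$,
$$\int_{\operatorname{Re}z=\sigma}(1+|z|^2)\,|E(z)|\,|dz|=o(T^2).\tag{10}$$
Where $\operatorname{Im}z\le-\omega/(1+\eta)$, (9) gives
$$|1-B^{k+1}|\le(k+1)|1-B|=O(k^{-\eta}).$$
This part of the integral is $O(k^{-\eta}T^2\omega^2)=O(k^{-\eta})=o(T^2)$. On the rest of the line, $|1-B^{k+1}|\le2$ and $|\operatorname{Im}z+j\omega|\ge\eta\omega/(1+\eta)$ for all $j\ge1$. That part is $O(T^2/\omega)$, which proves (10).

Now define
$$\xi_+(x)=\frac1{2\pi i}\int_{\operatorname{Re}z=\sigma}E(z)e^{-zx}\,dz.$$
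By Cauchy's theorem, this does not depend on $\sigma$. Take $\sigma=b'$ for $x\ge0$ and $\sigma=-a'$ for $x<0$. By (10), $\xi_+$ and its first two derivatives are bounded by $o(T^2)\min(e^{-b'x},e^{a'x})$. Since $f(x)\ge f(0)\min(e^{-bx},e^{ax})$, the function $\xi=\operatorname{Re}\xi_+$ satisfies (7).

By Fourier inversion, $\int e^{zx}\xi_+(x)\,dx=E(z)$ on the imaginary axis. As $E-\Phi$ vanishes to order $k+1$ at the origin, $\xi$ and $p$ have the same moments up to order $k$. ∎

**Theorem 2.** *With the suprema taken over all log-concave densities on the line,*
$$\sup_fh_k\sim\frac{\pi^4}{12\log^2k},\qquad\sup_fs_k\sim\frac{\pi^4}{24\log^2k},\qquad\sup_fd_k\sim\frac{\pi^4}{16\log^2k}.$$

*Proof.* Let $f_k$ be any sequence of standard densities. Every subsequence has a further subsequence that converges weakly. Along it, Lemma 7 and (4) give $\limsup\ell^2\Lambda_k\le\pi^4(1-\eta)^{-4}$. This proves the upper bounds.

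For the lower bounds, consider the hyperbolic density proportional to $\exp(-\sqrt{\delta^2+x^2})$, where $\delta>0$. It is regular, because $V''=\delta^2(\delta^2+x^2)^{-3/2}$, and it has $a=b=1$. Its Fisher information is $\mathbf E\{X^2/(\delta^2+X^2)\}$, which tends to 1 as $\delta\downarrow0$. Apply Theorem 1 and then let $\delta\downarrow0$. ∎

## 7. When the tails are lighter than exponential

For $\alpha>1$, put $\gamma=\int_0^1y^{\alpha-1}(1-y^2)^{-1/2}\,dy$.

**Theorem 3.** *Let $f=e^{-V}$ be regular and even, with $V(x)\sim c|x|^\alpha$ as $|x|\to\infty$, where $c>0$ and $\alpha>1$. Then*
$$12h_k\sim24s_k\sim16d_k\sim\frac{4\pi^2I(f)}{\omega_k^2},\qquad\text{where }\ \omega_k=\frac\alpha{\alpha-1}\Big(\frac c\gamma\Big)^{1/\alpha}k^{1-1/\alpha}.$$

*Proof.* We use the Ullman density on $[-1,1]$ and its logarithmic potential,
$$u(x)=\frac\alpha\pi\int_{|x|}^1\frac{y^{\alpha-1}\,dy}{\sqrt{y^2-x^2}},\qquad G(z)=\int\log|z-x|\,u(x)\,dx+\log2+\frac1\alpha .$$
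The density $u$ is continuous, and $\pi u(0)=\alpha/(\alpha-1)$. It is the mixture of the arcsine laws on $[-y,y]$ with weight $\alpha y^{\alpha-1}dy$. Hence $G(0)=0$, and for $x>0$,
$$G'(x)=\int_0^{\min(x,1)}\frac{\alpha y^{\alpha-1}\,dy}{\sqrt{x^2-y^2}}.$$
On the real line, $G$ thus increases with $|x|$, equals $\gamma|x|^\alpha$ on $[-1,1]$, and is strictly smaller than $\gamma|x|^\alpha$ elsewhere. We also have
$$G(x+iy)-G(x)=\frac12\int\log\Big(1+\frac{y^2}{(x-t)^2}\Big)u(t)\,dt,$$
and therefore
$$0\le G(x+iy)-G(x)\le C|y|,\qquad G(x+iy)-G(x)=(\pi u(0)+o(1))|y|\ \text{ as }x+iy\to0.\tag{11}$$
Fix $\eta\in(0,1)$.

*Step 1: low frequencies.* Put $N=n+1$ and $c'=(1-\eta)c$, and define $R$ by $c'R^\alpha=2N\gamma$. Let $|t|\le(1-\eta)^2\omega_k$. Then $\zeta=tR/2$ satisfies $|\zeta|\le(1-\eta)\pi u(0)N$.

Let $y_1,\dots,y_N$ be the quantiles of $u$ at the levels $(j-1/2)/N$, and put
$$\Pi(z)=(2e^{1/\alpha})^N\prod_{j=1}^N(z-y_j).$$
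Then $N^{-1}\log|\Pi|\to G$ uniformly on each horizontal line other than the real axis. For real $y$ and any $\delta>0$, we have $|\Pi(y)|\le|\Pi(y+i\delta)|$. With (11), this gives $|\Pi(y)|\le e^{NG(y)+o(N)}$ uniformly on the real line.

For small enough $\varepsilon>0$,
$$\kappa=\inf_xG(x+i\varepsilon)-(1-\eta)\pi u(0)\varepsilon>0.$$
Indeed, near $x=0$ this follows from the second part of (11). Away from $x=0$, $G(x+i\varepsilon)\ge G(x)$ is bounded below by a positive constant.

Let $Q$ be the polynomial of degree at most $n$ that interpolates $e^{i\zeta y}$ at the $y_j$. Hermite's remainder formula, on the boundary of the strip $|\operatorname{Im}z|<\varepsilon$, reads
$$e^{i\zeta y}-Q(y)=\frac{\Pi(y)}{2\pi i}\oint\frac{e^{i\zeta z}\,dz}{\Pi(z)(z-y)}.$$
Since $G(z)=\log|z|+O(1)$ at infinity, the integral is at most $e^{-\kappa N+o(N)}$ in modulus, uniformly in real $y$. Also $2NG(x/R)\le c'|x|^\alpha$. For large $k$ and all real $x$, we conclude that
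$$|e^{itx/2}-Q(x/R)|^2\le e^{c'|x|^\alpha-\kappa N}.$$
The integral of the right side against $f+\mathbf 1_A$ is negligible. By Lemma 1, the characteristic functions in the class differ negligibly for $|t|\le(1-\eta)^2\omega_k$.

*Step 2: the upper bound.* The absolute moments of $f$ of order $j\ge1$ lie between $(c_1j)^{j/\alpha}$ and $(c_2j)^{j/\alpha}$ for some positive constants $c_1,c_2$. Let $X$ have density $g=e^{-W}\in\mathcal C_k(f)$. Let $j$ be odd with $3\le j\le k/2$, and put $Y=\max(X,0)^j$. Since $\mathbf EX^j=0$,
$$\mathbf EY=\tfrac12\mathbf E|X|^j\ge\tfrac12(\mathbf EX^{j-1})^{j/(j-1)}\ge(c_3j)^{j/\alpha},\qquad\mathbf EY^2\le(2c_2j)^{2j/\alpha}.$$
The Paley–Zygmund inequality gives $\mathbf P\{X\ge c_4j^{1/\alpha}\}\ge e^{-Cj}$. Choosing $j$ of order $x^\alpha$, we get $\mathbf P\{X\ge x\}\ge e^{-Cx^\alpha}$ for $x_0\le x\le A+1$.

In this range $g(x)\ge\mathbf P\{X\ge x\}/4$, because $W'\ge1/4$ to the right of $x_0$. Thus $0\le W(x)\le Cx^\alpha$, and $W'(x)\le W(x+1)-W(x)\le Cx^\alpha$ for $x_0\le x\le A$. The left tail is treated in the same way. Hence $S_k<\infty$ and $|W^{\circ\prime}(x)|\le C(1+|x|^\alpha)$ everywhere.

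Now $J_k\to I(f)$ by dominated convergence, and $\int D_k\to0$ by Lemma 4. Step 1 and Lemma 3 yield
$$\limsup\omega_k^2\Lambda_k\le4\pi^2(1-\eta)^{-4}I(f).$$

*Step 3: the lower bound.* We now take $c'=(1+\eta)c$ and define $R$ by $c'R^\alpha=\gamma k$. Put
$$w(x)=e^{-c'|x|^\alpha},\qquad\omega'=\frac{\pi u(0)k}R=(1+\eta)^{1/\alpha}\omega_k,\qquad\omega=(1+\eta)\omega'.$$
By convexity, $V'$ has polynomial growth. In view of Lemma 5, it remains to show that $T=2\pi/\omega$ is admissible.

For a real polynomial $Q$ of degree at most $k$, write $\|Q\|=\sup_{\mathbb R}|Q|w$. The function $\log|Q(z)|-kG(z/R)$ is subharmonic off $[-R,R]$ and bounded above at infinity. By the maximum principle,
$$|Q(z)|\le\|Q\|\,e^{kG(z/R)},\qquad z\in\mathbb C.\tag{12}$$
Apply Cauchy's estimate on the circle of radius $k^{-1}(1+|x|)^{-\alpha}$ about $x$. With (11) and (12), this gives
$$\left(|Q(x)|+|Q'(x)|+|Q''(x)|\right)w(x)\le Ck^2(1+|x|)^{2\alpha}\|Q\|.\tag{13}$$
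By (12), the maximum of $|Q|w$ is attained in $[-R,R]$. By (13), the derivative of $Qw$ on $[-R-1,R+1]$ is at most $k^C\|Q\|$ in modulus. Therefore, with a larger $C$,
$$\|Q\|^2\le k^C\int Q^2w^2.\tag{14}$$

Next we show that
$$\Big|\int Qp\Big|\le\varepsilon_k\|Q\|,\qquad\text{with }\varepsilon_k\text{ negligible}.\tag{15}$$
Let $t\ge\omega$ and $F(z)=Q(z)e^{itz}$. For $x\in\operatorname{supp}\psi$ and $0\le y\le1$, (11) and (12) give $|F(x+iy)|\le C\|Q\|e^{-\eta\omega'y/2}$. For a fixed integer $r$, set
$$H(y)=\int F(x+iy)\sum_{j=0}^r\psi^{(j)}(x)\frac{(iy)^j}{j!}\,dx.$$
Integration by parts shows that
$$H'(y)=-i\,\frac{(iy)^r}{r!}\int F(x+iy)\,\psi^{(r+1)}(x)\,dx.$$
Thus $\int\psi Qe^{itx}dx=H(1)-\int_0^1H'(y)\,dy$ is at most $C_r\|Q\|\omega^{-r-1}$ in modulus. As $\omega$ is of the order of a positive power of $k$ and $r$ is arbitrary, taking $t=\omega,2\omega,\dots$ proves (15).

Let $\tilde w$ be a fixed positive $C^2$ function that equals $w$ outside $[-1,1]$. There is a unique real polynomial $Q_0$ of degree at most $k$ such that $\int QQ_0\tilde w^2=\int Qp$ for all $Q$ of degree at most $k$. By (14) and (15),
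$$\|Q_0\|^2\le Ck^C\int Q_0^2\tilde w^2=Ck^C\int Q_0p\le Ck^C\varepsilon_k\|Q_0\|,$$
so $\|Q_0\|$ is negligible.

The function $\xi=Q_0\tilde w^2$ has the same moments as $p$ up to order $k$. By (13), it and its first two derivatives are bounded by a negligible multiple of $(1+|x|)^Cw(x)$. Since $w/f\le Ce^{-\eta c|x|^\alpha/2}$, (7) holds. Letting $\eta\downarrow0$ in Steps 2 and 3 completes the proof. ∎

## 8. The algorithms

We count iterations, evaluations of $f$, and moments read. Operations that depend only on moments already read are free. These include evaluating the two envelopes and sampling from densities built from them. Write $\mu_j$ for the $j$-th moment.

**Algorithm LC $-f-\mu_1-\cdots-\mu_k$**

> repeat
>
> &emsp;generate $X$ with density proportional to $\overline f_k$
>
> &emsp;let $U$ be uniform on $[0,1]$, and set $Y\leftarrow U\overline f_k(X)$
>
> &emsp;Accept $\leftarrow[Y\le\underline f_k(X)]$
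>
> &emsp;if not Accept, then Accept $\leftarrow[Y\le f(X)]$
>
> until Accept
>
> return $X$

Since $s_k\to0$, the density can be dispensed with altogether. The second algorithm applies the composition method to the increments of the squeezes, with $\underline f_1=0$.

**Algorithm LC $-\mu_1-\mu_2-\cdots$**

> let $U$ be uniform on $[0,1]$, set $N\leftarrow1$, and read $\mu_1$
>
> repeat $N\leftarrow N+1$ and read $\mu_N$, until $\int\underline f_N\ge U$
>
> return $X$ with density proportional to $\underline f_N-\underline f_{N-1}$

**Theorem 4.** *Both algorithms are exact for every log-concave $f$. For $k\ge2$:*

*(i) The first uses on average $1+h_k$ iterations and $h_k+s_k$ evaluations of $f$. No hat valid for all of $\mathcal C_k(f)$ has smaller area.*

*(ii) The second satisfies $\mathbf P\{N>k\}=s_k$.*

*(iii) Any generator that is exact on $\mathcal C_k(f)$, and has access to the density only through its moments and a black box, uses a moment of order above $k$ or calls the black box with probability at least $s_k$.*

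*Proof.* Exactness and the averages in (i) are standard for the squeeze method (Devroye 1986, Chapter 2). As a supremum of lower semicontinuous functions, $\overline f_k$ is the supremum of a countable subfamily. So any function that dominates each member almost everywhere also dominates $\overline f_k$ almost everywhere.

The squeezes increase with $k$, are bounded by $f$, and have integrals tending to 1 by Theorem 2. Hence $\sum_{k\ge2}(\underline f_k-\underline f_{k-1})=f$ almost everywhere. This gives exactness of the second algorithm and (ii).

For (iii), consider the event that the generator halts having used only $\mu_1,\dots,\mu_k$. The subprobability law of its output on this event is the same for all $g\in\mathcal C_k(f)$. By exactness, this law has a density that is at most $g$ almost everywhere, for each such $g$. Choose a countable subfamily whose infimum agrees with $\underline f_k$ at every rational point. Both infima are log-concave, so they agree almost everywhere. The event therefore has probability at most $\int\underline f_k=1-s_k$. ∎

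In particular, with $k$ known moments, the optimal worst-case expected number of evaluations per variate lies between $(\pi^4/24+o(1))/\log^2k$ and $(\pi^4/8+o(1))/\log^2k$.

Among exact generators that read only moments, the second algorithm minimizes $\mathbf P\{N>k\}$ for all $f$ and all $k\ge2$ simultaneously. For the densities of Theorem 3, it has $\mathbf EN<\infty$ if and only if $\alpha>2$. For those of Theorem 1, $\mathbf EN=\infty$.

## 9. Examples

### 9.1. Example 1: the normal density

Here $\alpha=2$, $c=1/2$, $\gamma=1$ and $I(f)=1$, so $\omega_k=\sqrt{2k}$. Theorem 3 gives
$$h_k\sim\frac{\pi^2}{6k},\qquad s_k\sim\frac{\pi^2}{12k},\qquad d_k\sim\frac{\pi^2}{8k}.$$
A generator that is exact for all log-concave densities and reads only moments must therefore read infinitely many on average when it is given the normal moments. The divergence is only logarithmic.

### 9.2. Example 2: even polynomial exponents

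Devroye (2025, Example 6) considers densities proportional to $\exp(-\sum_{j=0}^Ka_{2j}x^{2j})$ with positive coefficients. For $K\ge1$ these are regular, with $\alpha=2K$ and $c=a_{2K}$. All three errors are of exact order $k^{-2+1/K}$, and $\mathbf EN<\infty$ precisely when $K\ge2$.

### 9.3. Example 3: Chernoff's density

Chernoff's density is smooth and even, with $V(x)\sim\frac23|x|^3$ (Groeneboom 1989). Zhang and Zhou (2026) proved that $\inf V''>0$, so it is regular. Since $\gamma=\pi/4$ for $\alpha=3$, we have $\omega_k=(9/\pi)^{1/3}k^{2/3}$, and
$$h_k\sim2s_k\sim\frac{\pi^2}3\Big(\frac\pi9\Big)^{2/3}\frac{I(f)}{k^{4/3}}.$$
Finitely many moments thus suffice on average to generate a Chernoff variate exactly.

## 10. Conclusion

With $k$ known moments, the optimal rejection constant for log-concave densities is $1+(\pi^4/12+o(1))/\log^2k$ in the worst case. Smoothed Laplace densities come arbitrarily close to the constant $\pi^4/12$. For the regular densities of Theorems 1 and 3, the tails set the rate, and the Fisher information enters the constant.

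Our results are asymptotic, and we have not given an efficient way to compute the envelopes. The exact rate also remains open for some individual densities. When the support is not the whole line, Lemma 7(ii) gives $O(1/\log^3k)$, which we do not expect to be sharp. For the logistic density, $V''$ decays exponentially, and our argument gives only the upper bound in Theorem 1.
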